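# Deciding Instrument Validity with Causal Discovery: Confirmation, Refutation, and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery has been proposed as a check on instrumental variables: search over graphs with latent confounders and feedback cycles, and see whether forcing the instrument to be valid worsens the fit. We ask what conditional independence can establish about an instrument when data are unlimited. The data then determine a Markov equivalence class, which *confirms* the instrument if it is valid in every graph of the class and *refutes* it if it is valid in none. We prove that a confirmed instrument is never needed. Either the effect is absent from every graph or, in linear models, it is a coefficient in the regression of the outcome on its possible parents. We also prove that, given one graph of the class, deciding either verdict is $\Pi_2^p$-complete, as is deciding whether an edge belongs to every graph. With only cycles or only confounders, these problems are in coNP.

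**Keywords:** causal discovery • instrumental variables • Markov equivalence • computational complexity

## 1. Introduction

Instrumental variables are a standard remedy for unmeasured confounding and simultaneity. Their validity rests on structural assumptions that are usually defended by knowledge of the application. Since causal discovery learns structure from data, it is natural to hope that it can supply some of this defense.

Eberhardt et al. (2024) develop this idea for directed mixed graphs, which allow both confounders and cycles. They fit the observed independence relations twice, once over all graphs and once over graphs in which the instrument is valid, and compare the losses. They caution that a valid and an invalid graph can be Markov equivalent, and that each run returns only one member of a class. This raises the question we study: when does the *whole class* deliver a verdict on the instrument, and what is that verdict worth?

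Our first result concerns confirmation. We characterize the edges for which some instrument is valid throughout a class, and show that they are exactly the edges for which one regression satisfies the single-door criterion throughout the class (Theorem 1). Independence relations can therefore justify an instrument for an edge only when they already justify least squares.

Our second result concerns computation. Given one graph of the class, both confirmation and refutation are complete for the second level of the polynomial hierarchy (Theorem 2). Refutation is this hard even when the given graph has the textbook instrument structure and a single offending edge.

Section 2 gives background and related work. Section 3 connects refutation to the loss comparison. Sections 4 and 5 present the two results, and Section 6 concludes. Proofs are in the electronic companion that follows the references.

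## 2. Causal Graphical Models

### 2.1. Graphs with Cycles and Latent Confounding

A *directed mixed graph* (DMG) $H$ on a finite set $V$ may have any combination of the edges $i\to j$, $i\leftarrow j$ and $i\leftrightarrow j$ between distinct nodes. Nodes joined by $\leftrightarrow$ are *spouses*. We write $pa(v)$ for the parents of $v$ and put $fa(v)=\{v\}\cup pa(v)$. The ancestors $An(v)$ and descendants $De(v)$ include $v$. These operators extend to sets by union.

A walk is *open* given $C$ if all its colliders are in $C$ and all its noncolliders and endpoints are outside $C$. Nodes $i,j\notin C$ are *d-separated*, written $i\perp j\mid C$, if no open walk joins them. This agrees with the definition by paths (Hyttinen et al. 2013). Two sets are d-separated if all their pairs are. Graphs with the same d-separations are *Markov equivalent*, written $G\sim H$, and $[G]$ is the class of all DMGs equivalent to $G$.

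A *linear Gaussian model* on $H$ is a uniquely solvable system $v=\sum_{u\in pa(v)}\lambda_{uv}u+\epsilon_v$. Its errors have positive definite covariance and are correlated only between spouses. In such a model, d-separation implies conditional independence (Spirtes 1995, Koster 1999).

A set $A$ is *ancestral* if $fa(A)=A$. Its *districts* are its connected components under the bidirected edges within $A$. We call $fa(\Delta)$ the *clique* of a district $\Delta$. The *augmented graph* $K_H(A)$ joins two nodes of $A$ if they share such a clique. Equivalently, they are joined within $A$ by a *collider path*, a path whose inner nodes, if any, are all colliders.

**Lemma 1 (Augmentation).** *For disjoint sets, $A_1\perp A_2\mid C$ in $H$ if and only if $C$ separates $A_1$ from $A_2$ in $K_H(An(A_1\cup A_2\cup C))$.*

This is known. It follows by replacing each bidirected edge with a latent parent, applying the moralization criterion for cyclic directed graphs (Spirtes 1995), and eliminating the latent nodes; see also Richardson (2003). Since $K_H(A)$ grows with $A$, it has four consequences.

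- **(F1)** For ancestral $A$, separation in $K_H(A)$ implies d-separation, and $i,j\in A$ are nonadjacent in $K_H(A)$ exactly when $i\perp j\mid A\setminus\{i,j\}$. Equivalent graphs thus have the same augmented graph on any set that is ancestral in both.
- **(F2)** If $i\perp j\mid C$ and $i\not\perp j\mid C\cup\{v\}$, then $v\notin An(\{i,j\}\cup C)$.
- **(F3)** Graphs with the same ancestral sets and augmented graphs are equivalent.
- **(F4)** If $i\perp j\mid C$, then $i\perp j\mid C\cap An(\{i,j\})$.

### 2.2. Instrumental Variables

Fix a treatment $X$ and an outcome $Y$. Let $\bar H$ be $H$ with the edge $X\to Y$ deleted, if present.

**Definition 1 (Valid Instrument; Pearl 2000).** A node $Z\ne Y$ is *valid* given $W\subseteq V\setminus\{Z,X,Y\}$ in $H$ if (1) $Z\not\perp X\mid W$ in $H$, (2) $Z\perp Y\mid W$ in $\bar H$, and (3) $W$ contains no descendant of $Y$.

We allow $Z=X$, and then regard (1) as true. That case is Pearl's *single-door criterion* for estimating $\lambda_{XY}$ by regression with controls $W$.

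**Definition 2 (Verdicts).** The class $[G]$ *confirms* $Z$ given $W$ if $Z$ is valid given $W$ in every graph of $[G]$. It *refutes* $Z$ given $W$ if this holds in none.

### 2.3. Related Work

Pearl (1995) and Kitagawa (2015) test instruments through inequalities on the distribution. We use only independence relations, as do the search methods of Hyttinen et al. (2013), Eberhardt et al. (2024) and Kook and Mogensen (2026).

The closest antecedents of Theorem 1 concern acyclic graphs. Cheng et al. (2022) show that, when treatment and outcome share a latent cause, an ancestral instrument is adjacent to the outcome in the maximal ancestral graph. Entner et al. (2013) give complete rules for covariate selection when covariates precede treatment, and Perković et al. (2018) characterize adjustment for total effects over an equivalence class. Theorem 1 allows feedback, arbitrary conditional instruments, and covariates anywhere in the causal order.

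On complexity, the invariant edge marks of an acyclic class can be found in polynomial time (Zhang 2008). Wang and Zhou (2026) show that background knowledge makes this NP-hard. Mogensen (2025) proves that equivalence of local independence graphs, which use a different separation criterion, is coNP-complete. Theorem 2 lies one level higher and needs no background knowledge.

## 3. The Loss Comparison in Large Samples

Let $I(H)$ be the set of triples $e=(\{i,j\},C)$ that are d-separated in $H$. Given $N$ observations with sample partial correlations $r_e$, put $d_e=-N\log(1-r_e^2)-c\log N$, where $c>0$. The loss of Eberhardt et al. (2024) with Bayesian Information Criterion weights is

$$L(H)=\sum_{e\in I(H)}\max(d_e,0)+\sum_{e\notin I(H)}\max(-d_e,0).$$

Fix $Z\neq X$ and $W$. Let $\delta_N$ be the minimum loss over graphs in which $Z$ is valid, less the minimum over all graphs.

**Proposition 1.** *Suppose the observations are independent draws from a nondegenerate Gaussian distribution whose conditional independences are exactly $I(G)$. Let $\kappa$ be the minimum of $|I(G)\setminus I(H)|$ over graphs $H$ in which $Z$ is valid and $I(H)\subseteq I(G)$. Then*

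$$\delta_N=\kappa c\log N+O_p(1).$$

*If $[G]$ refutes $Z$, then $\kappa\ge1$. Otherwise, $\delta_N=0$ with probability tending to one.*

In the limit, the comparison therefore decides refutation. The verdict can depend on cyclic graphs even when the truth has neither cycles nor confounders.

**Example 1.** Let $W=\emptyset$ and let $G$ have the edges

$$Z\to X\to Y,\qquad Z\to M_1\to M_2\to Y,\qquad X\to M_1,\qquad X\to M_2.$$

Then $Z$ is invalid in every acyclic graph of $[G]$. It is valid in the equivalent cyclic graph

$$Z\to X\to Y,\qquad X\rightleftarrows M_1,\qquad X\to M_2\to M_1,\qquad M_2\leftrightarrow Y.$$

Eberhardt et al. also require an edge between $Z$ and $X$ in their restricted search. The valid graphs constructed for Proposition 1, Example 1 and Theorem 2(i) all contain $Z\to X$, so these results hold under either convention.

## 4. Confirming an Instrument

### 4.1. Preliminaries

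We use three transformations that stay within a class. The first solves each equation on a cycle for the preceding variable. This idea is standard for cyclic models (see, e.g., Lacerda et al. 2008).

**Lemma 2 (Reversing a Cycle).** *Let $\pi$ send each node on a directed cycle of $H$ to its successor and fix all other nodes. Define $H^\pi$ by $fa_{H^\pi}(v)=fa_H(\pi(v))$, with $u\leftrightarrow v$ in $H^\pi$ exactly when $\pi(u)\leftrightarrow\pi(v)$ in $H$. Then $H^\pi\sim H$, and the two graphs have the same ancestral sets.*

**Lemma 3 (Adding Parents).** *Let $H\sim H'$, and suppose no parent of $Y$ in either graph is a descendant of $Y$ in $H$. Adding $u\to Y$ to $H$ for all $u\in pa_{H'}(Y)$ gives an equivalent graph.*

**Lemma 4 (Deleting an Edge).** *Suppose $H$ contains $X\to Y$ and $Y$ is on no directed cycle. Let $\Delta$ be the district of $Y$ in $An(Y)$. If $X\in fa(\Delta\setminus\{Y\})$, then some graph equivalent to $H$ lacks $X\to Y$.*

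The case $X\in\Delta$ parallels the mark changes of Zhang and Spirtes (2005) for ancestral graphs.

### 4.2. Main Result

Let $P$ be the set of *possible parents* of $Y$, the nodes that are parents of $Y$ in at least one graph of $[G]$.

**Theorem 1.** *Let $G$ be a DMG containing $X\to Y$. The following are equivalent.*

i. *$[G]$ confirms some $Z$, possibly $X$ itself, given some $W$.*

ii. *Every graph of $[G]$ contains $X\to Y$, and no node of $P$ is a descendant of $Y$ in any graph of $[G]$.*

iii. *$P\setminus\{X\}$ satisfies the single-door criterion in every graph of $[G]$.*

The control set in (iii) does not depend on which member of the class is true. An instrument therefore offers no protection against that uncertainty beyond what regression offers.

**Corollary 1.** *Suppose $[G]$ confirms $Z$ given $W$. Then either no graph of $[G]$ contains $X\to Y$, or, in every linear Gaussian model on every graph of $[G]$, $\lambda_{XY}$ is the coefficient of $X$ in the regression of $Y$ on $P$. In the second case, if $W=\emptyset$ and $\operatorname{Cov}(Z,X)\ne0$, the asymptotic variance of least squares is at most that of the instrumental variable estimator.*

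**Remark 1.** In the supply-and-demand graph $Z\to X\rightleftarrows Y\leftarrow Z'$, the node $Z$ is valid and no set satisfies the single-door criterion. However, $Z$ is not confirmed, because reversing the cycle produces $Z\to Y$. Knowledge that excludes the reversed graph, such as a stability condition on the coefficients, goes beyond independence and is outside Theorem 1.

## 5. The Complexity of a Verdict

Each node belongs to only one district, so a feedback component can supply only as many cliques as it has nodes. In Example 1, the cycle reassigns the cliques and frees $M_2$ to become a spouse of $Y$. We construct classes in which a node can be freed in this way exactly when a quantified formula is false.

### 5.1. A Covering Problem

Let $\psi(x,y)$ be a formula in conjunctive normal form, with variables $x_1,\dots,x_n$ and $y_1,\dots,y_r$, where $n,r\ge1$. Deciding $\forall x\,\exists y\,\psi$ is $\Pi_2^p$-complete (Stockmeyer 1976, Wrathall 1976). We may assume that no clause is empty and that $x_1\vee\neg x_1$ is a clause.

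For a set $U$ of literals, define two conditions:

- $\Phi(U)$: $U$ meets every clause, or contains both literals of some $x$-variable.
- $\Gamma(U)$: $U$ contains both literals of some $y$-variable.

Both are monotone formulas in the statements "$\ell\in U$". Call $U$ *admissible* if $\Phi(U)$ holds and $\Gamma(U)$ fails. A *cover* is a set of $x$-literals that meets every admissible set. Finding a small cover is a variant of succinct set cover (Umans 1999).

**Lemma 5.** *The set $R_0=\{x_1,\dots,x_n,\neg x_1\}$ is a cover, and every cover has at least $n$ elements. A cover of size $n$ exists if and only if $\forall x\,\exists y\,\psi$ is false.*

### 5.2. Graph Construction

For each cover $R$ of size $n$ or $n+1$, we define a graph $G_R$ on a node set that does not depend on $R$. Its source nodes are $Z$, a node $s$, and $5n+1$ nodes called *markers*. The remaining nodes form four parts.

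**Networks.** We represent a monotone formula by a bidirected network in the usual series-parallel way. An occurrence of a literal is a node labeled by that literal, and is both an input and an output. A disjunction is a disjoint union. A conjunction joins every output of its first part to every input of its second, and keeps the inputs of the first and the outputs of the second. By induction, the formula holds at $U$ exactly when some input-to-output path has all its labels in $U$.

Take one network for $\Gamma$. For each $x$-literal $\ell$, take a network for $\Phi\wedge\ell$, which has a unique output $e_\ell$. Make $s$ a parent of the inputs of all these networks, and $Z$ a parent of the outputs of the $\Gamma$ network.

**Blocks.** For each literal $\ell$, the block $B_\ell$ consists of all network nodes labeled $\ell$ and two new nodes $g_\ell,h_\ell$. Add $s\to g_\ell$, and add $h_\ell\rightleftarrows v$ for every other $v\in B_\ell$. Tying the occurrences of a literal together by cycles follows Mogensen (2025).

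**Core.** The core $S$ has $6n+2$ nodes: $o$, $w$, and a triple $S_\ell=\{a_\ell,b_\ell,o_\ell\}$ for each $x$-literal. A core node is *full* if its parents are all other core nodes, $Z$, and one marker.

- The nodes $o$ and $o_\ell$ are full. Add $o\leftrightarrow h_\ell$ for every literal.
- The parents of $b_\ell$ are $a_\ell$, $o_\ell$ and one marker. Add $b_\ell\leftrightarrow g_\ell$.
- If $\ell\in R$, the parents of $a_\ell$ are $o_\ell$ and $Z$, and we add $a_\ell\leftrightarrow e_\ell$. Otherwise, $a_\ell$ is full.
- If $|R|=n+1$, then $w$ is full. If $|R|=n$, its only parent is $o$.

There are $3n+1$ full nodes in either case, so we can use each marker exactly once. The markers of $o$ and of the $b_\ell$ are kept the same for all $R$.

**Outcome nodes.** There are two versions.

- *Version A.* Add the nodes $O=\{X,Y\}$ and the edges $Z\to X$, $o\to X$, $X\to Y$ and $X\leftrightarrow Y$.
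- *Version B.* Add the node set $O=\{Y\}$ and the edge $o\to Y$. The treatment is $o$.

In both versions, add $w\to Y$ if $|R|=n+1$, and $w\leftrightarrow Y$ if $|R|=n$. Put $G=G_{R_0}$, which can be built from $\psi$ in polynomial time.

### 5.3. Main Result

The next two lemmas hold in each version. The second constrains every equivalent DMG, including those not of the form $G_R$.

**Lemma 6.** *For every cover $R$ of size $n$ or $n+1$, we have $G_R\sim G$.*

**Lemma 7.** *Let $H\sim G$. For $v\in S$, let $Q(v)$ be the clique of the district of $v$ in the whole graph $H$. If $Y\in Q(v)$ for some $v\in S$, then there is a cover of size $n$.*

**Theorem 2.** *Given a DMG $G$, each of the following problems is $\Pi_2^p$-complete.*

i. *Decide whether $[G]$ refutes $Z$ given $W$. This holds even if $W=\emptyset$, $G$ contains $Z\to X\to Y$ and $X\leftrightarrow Y$, and deleting one edge of $G$ makes $Z$ valid.*

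ii. *Decide whether $[G]$ confirms $Z$ given $W$. This holds even if $|W|=1$.*

iii. *Decide whether a given directed edge belongs to every graph of $[G]$.*

### 5.4. Discussion

Suppose all graphs are required to be acyclic, or all are required to have no bidirected edges. Equivalence is then decidable in polynomial time (see Ali et al. 2009 and Hu and Evans 2020 for the first case, and Richardson 1996 and Claassen and Mooij 2023 for the second). A single graph then certifies a negative answer, so all three problems are in coNP. Unless the polynomial hierarchy collapses, Theorem 2 thus needs both cycles and confounders.

Under the same assumption, no integer program built from $G$ in polynomial time can decide either verdict by its feasibility. This does not conflict with Eberhardt et al. (2024), whose input lists exponentially many relations. It does limit what can be read from their output. Given a correct graph with one edge that violates exclusion, deciding whether that edge is forced by the data is already $\Pi_2^p$-complete.

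## 6. Conclusion

Conditional independence can confirm an instrument for an edge only when one regression already identifies its coefficient throughout the class. It can also refute an instrument, but with both cycles and confounders, deciding either verdict is complete for the second level of the polynomial hierarchy.

Our hard instances are dense. We have not determined the complexity for graphs of bounded degree, the exact complexity for acyclic search spaces, or the complexity of confirmation with $W=\emptyset$.

---

# Electronic Companion

## EC.1. Proofs for Section 3

**Proof of Proposition 1.** We first show that $\kappa$ is well defined. Take a complete acyclic directed graph in the order $W,Z,X,Y$, followed by the other nodes, and replace $Z\to Y$ with $X\leftrightarrow Y$. All its augmented graphs are complete, so it has no d-separations. After $X\to Y$ is deleted, $W\cup\{Z,Y\}$ is ancestral, and $Z,Y$ are nonadjacent in its augmented graph. Thus $Z$ is valid in this graph.

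For $e\in I(G)$ we have $r_e=O_p(N^{-1/2})$, so $d_e=-c\log N+O_p(1)$. For every other $e$, $d_e/N$ converges in probability to a positive constant. Hence, with probability tending to one, every graph of $[G]$ has loss zero.

If $I(H)\subseteq I(G)$, then $L(H)=|I(G)\setminus I(H)|\,c\log N+O_p(1)$. Otherwise, $L(H)$ grows linearly in $N$. Minimizing over the finitely many graphs gives the expansion. Finally, $\kappa=0$ exactly when $Z$ is valid in some graph of $[G]$. □

**Proof for Example 1.** In both graphs, $K(V)$ is the union of the triangles $ZXM_1$, $XM_1M_2$ and $XM_2Y$. Every other nonempty augmented graph arises by deleting an initial segment of the sequence $Y,M_2,M_1,X$. Each deleted node has pairwise adjacent neighbors, so deletion does not affect separation among the rest. By Lemma 1, both graphs have exactly the separations of $K(V)$. In the cyclic graph, deleting $X\to Y$ leaves $Z$ and $Y$ nonadjacent and without parents, so $Z$ is valid.

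Suppose $Z$ is valid in an acyclic $H\sim G$. Then $H$ contains $X\to Y$, we have $Z\notin De(Y)$, and $Y$ can have edges only to $X$ and $M_2$. There is no edge $M_2\to Y$, since an open walk from $Z$ to $M_2$ would avoid $Y$ and extend along it.

The sets $\{X,M_1\}$ and $\{X,M_2\}$ minimally separate $Z$ from $M_2$ and from $Y$, respectively. By (F4), and since $pa(Y)=\{X\}$, we get $X\in An(\{Z,M_2\})$ and $M_2\in An(\{Z,X\})$. Acyclicity then makes both $X$ and $M_2$ ancestors of $Z$. Any edge at $Y$ other than $X\to Y$ now violates Definition 1(2). Hence $Y\perp M_2\mid X$ in $H$, which is false in $G$. □

## EC.2. Proofs for Section 4

**Proof of Lemma 2.** The graph $H^\pi$ is well defined because $v\in fa_H(\pi(v))$. It contains the reversed cycle because $\pi(v)\in fa_{H^\pi}(v)$. An ancestral set of either graph therefore contains all of the cycle or none of it, and is invariant under $\pi$. So it is ancestral in the other graph. On such a set, $\pi$ maps the districts of $H^\pi$ to those of $H$ and preserves their cliques. Apply (F3). □

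**Proof of Lemma 3.** Let $H^+$ be the enlarged graph, and let $A_*=An_H(fa_{H'}(Y))$. In $H$, the node $Y$ has no child in $A_*$, so the only district of $A_*$ whose clique contains $Y$ is its own. Each $u\in pa_{H'}(Y)$ is d-connected to $Y$ given every set. By (F1), it lies in that clique. Consequently, every $H$-ancestral set $A\supseteq A_*$ is ancestral in $H^+$, with $K_{H^+}(A)=K_H(A)$.

Every d-separation of $H^+$ holds in its subgraph $H$. Conversely, let $i\perp j\mid C$ in $H$. If $Y\notin An_H(\{i,j\}\cup C)$, then this set is ancestral in $H^+$ and has the same edges, so the separation persists.

Otherwise, call a set *split* if it is a disjoint union $A_1\cup A_2\cup C$ with $i\in A_1$, $j\in A_2$ and $A_1\perp A_2\mid C$. This property is the same in $H$ and $H'$. By Lemma 1, the set of ancestors of a split set, in either graph, is split: enlarge $A_1$ by all nodes reachable from it in the augmented graph without meeting $C$, and put the remaining nodes outside $C$ in $A_2$.

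Start from $\{i,j\}\cup C$ and take ancestors in $H$, then in $H'$, then in $H$. The result is a split, $H$-ancestral set $A\supseteq A_*$. Thus $C$ separates $i$ from $j$ in $K_H(A)=K_{H^+}(A)$, and (F1) applies. □

**Proof of Lemma 4.** Add $u\to Y$ for every $u\in fa(\Delta)\setminus\{Y\}$. If $X\in\Delta$, also add $X\leftrightarrow Y$, and $v\leftrightarrow Y$ for every spouse $v\ne Y$ of $X$. Every ancestral set containing $Y$ contains $fa(\Delta)$, so these additions change no ancestral set, district or clique. By (F3), we may assume that $H$ has these edges.

We claim that $\bar H\sim H$. It suffices to show that, for every set $A$ ancestral in $\bar H$, separation in $K_{\bar H}(A)$ implies d-separation in $H$.

*Case 1: $Y\notin A$ or $X\in A$.* Then $A$ is ancestral in $H$. If $Y\in A$, then $\Delta\subseteq A$, and the clique of $Y$'s district contains $X$ in both graphs. So the augmented graphs agree, and (F1) applies.

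*Case 2: $Y\in A$ and $X\notin A$.* The nodes of $\Delta\setminus\{X,Y\}$ are parents of $Y$, so they lie in $A$ and are not children of $X$. The hypothesis therefore gives $X\in\Delta$. Hence every parent of $X$ is a parent of $Y$, and every spouse of $X$ other than $Y$ is a spouse of $Y$.

It follows that $A\cup\{X\}$ falls under Case 1, and that deleting $X$ from its augmented graph leaves exactly $K_{\bar H}(A)$. Since $X$ has no child in $A$ in $\bar H$, its neighbors in that augmented graph all lie in one clique. Any path through $X$ can thus bypass it. So separation in $K_{\bar H}(A)$ implies separation in $K_H(A\cup\{X\})$, and (F1) applies. □

**Proof of Theorem 1.** Statement (iii) gives (i) with $Z=X$.

**(i) implies (ii).** Throughout, "open" means open given $W$. Call an open walk from $Z$ to $Y$ a *violation* if it does not use $X\to Y$. No graph of $[G]$ has a violation.

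*Step 1: Every $H\in[G]$ contains $X\to Y$.* In $G$, append $X\to Y$ to an open walk from $Z$ to $X$, which is trivial if $Z=X$. This shows that $Z\not\perp Y\mid W$, in $G$ and hence in $H$. So $H\ne\bar H$.

Let $D=De_H(Y)$. It is disjoint from $W$. Also $Z\notin D$, since a directed path from $Y$ to $Z$ would give a violation. An open walk from $Z$ can enter $D$ only through an arrowhead, and it has no collider in $D$. Once in $D$, it therefore follows directed edges forward and never leaves.

*Step 2: $Y$ is on no directed cycle of $H$.* Suppose it is. Reversing a cycle through $Y$ leaves $D$, and the edges among nodes outside $D$, unchanged.

Suppose first that $X\notin D$. Reverse any cycle through $Y$, and let $p$ be the former predecessor of $Y$ on it. The new graph contains $X\to p$ and a directed path from $p$ to $Y$ within $D$. An open walk from $Z$ to $X$ avoids $D$, so it survives the reversal. It extends to a violation, contradicting Lemma 2.

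Now suppose that $X\in D$. Let $v_0$ be the first node in $D$ on an open walk from $Z$ to $Y$. The edge entering $v_0$ comes from outside $D$, so it is not $X\to Y$, and hence $v_0\ne Y$. There is a directed path from $v_0$ to $Y$. As there is no violation, it has the form

$$v_0\to\dots\to v_k=X\to Y.$$

Take a shortest directed path from $Y$ to $\{v_0,\dots,v_k\}$, and let $p\to v_t$ be its last edge. Together with $v_t\to\dots\to X\to Y$, it forms a cycle. Reverse this cycle.

The node $p$ now has a directed path to $Y$ that avoids $X$; this path is trivial if $p=Y$. If $t=0$, then $p$ inherits the edge by which the walk entered $D$. If $t>0$, then $p$ inherits the parent $v_{t-1}$, while $v_0,\dots,v_{t-1}$ are off the cycle and keep their parents and their spouses outside $D$. In either case, an open walk from $Z$ reaches $Y$ without visiting $X$. This again contradicts Lemma 2.

*Step 3: No possible parent is a descendant.* Let $u\notin W\cup\{X\}$ be a parent of $Y$ in some $H\in[G]$. Then $u\ne Z$, and $u\notin De_H(Y)$ by Step 2. An open walk from $Z$ to $u$ would avoid $Y$ and extend to a violation. Hence

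$$u\neq Z\ \text{ and }\ Z\perp u\mid W\qquad\text{for all }u\in P\setminus(W\cup\{X\}).\tag{EC.1}$$

In any graph of $[G]$, a descendant of $Y$ is outside $W\cup\{X\}$ and is d-connected to $Z$ given $W$. By (EC.1), it is not in $P$.

**(ii) implies (iii).** Under (ii), $Y$ is on no directed cycle in any graph of $[G]$. Fix $H\in[G]$. Repeated use of Lemma 3 extends $H$ to a graph $H^*\in[G]$ with $pa(Y)=P$.

In $H^*$, let $A=An(Y)$, and let $\Delta$ be the district of $Y$ in $A$. As in the proof of Lemma 4, any node of $fa(\Delta)\setminus\{Y\}$ can be made a parent of $Y$ within the class. Thus $fa(\Delta)=P\cup\{Y\}$. By Lemma 4 and (ii), $X\notin fa(\Delta\setminus\{Y\})$.

Now delete $X\to Y$ from $H^*$. The set $A$ is still ancestral, and $Y$ has no child in it. The neighbors of $Y$ in its augmented graph are therefore exactly $P\setminus\{X\}$. By (F1), $X\perp Y\mid P\setminus\{X\}$ in this graph, and hence in its subgraph $\bar H$. By (ii), $P\setminus\{X\}$ contains no descendant of $Y$. □

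**Proof of Corollary 1.** If some graph of the class contains $X\to Y$, apply Theorem 1 to it. Fix a model on $H\in[G]$ and write $\lambda=\lambda_{XY}$. Since $Y$ is on no cycle, setting this coefficient to zero gives a uniquely solvable model on $\bar H$ with the same errors. Nondescendants of $Y$ keep their values, and $Y$ becomes $Y-\lambda X$. By Theorem 1(iii), $Y-\lambda X$ is independent of $X$ given $P\setminus\{X\}$. The regression coefficient is therefore $\lambda$.

For $W=\emptyset$, the asymptotic variances of least squares and of the instrumental variable estimator are, respectively,

$$\frac{\operatorname{Var}(Y\mid P)}{\operatorname{Var}(X\mid P\setminus\{X\})}\qquad\text{and}\qquad\frac{\operatorname{Var}(Y-\lambda X)\operatorname{Var}(Z)}{\operatorname{Cov}(Z,X)^2}.$$

Since $X\in P$, we have $\operatorname{Var}(Y\mid P)\le\operatorname{Var}(Y-\lambda X)$. By (EC.1), $Z$ is uncorrelated with $P\setminus\{X\}$. The Cauchy–Schwarz inequality then gives $\operatorname{Cov}(Z,X)^2\le\operatorname{Var}(Z)\operatorname{Var}(X\mid P\setminus\{X\})$. □

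## EC.3. Proofs for Section 5

**Proof of Lemma 5.** An admissible set meets the clause $x_1\vee\neg x_1$ or contains some $x_t$, so $R_0$ is a cover. Each pair $\{x_t,\neg x_t\}$ is admissible, so every cover contains a literal of each $x$-variable.

Let $R$ contain exactly one literal of each, and let $\xi$ be the assignment that makes the literals of $R$ false. If $\psi(\xi,\eta)$ holds, the true literals form an admissible set that misses $R$. Conversely, an admissible set that misses $R$ has no complementary pair and meets every clause. It extends to a satisfying assignment with $x=\xi$. Thus $R$ is a cover exactly when $\psi(\xi,\cdot)$ is unsatisfiable. □

**Proof of Lemma 6.** Each block is strongly connected, and its parents do not depend on $R$. The core is also strongly connected: every other core node is a parent of $o$, the node $o$ is a parent of $w$ and each $o_\ell$, and $o_\ell$ is a parent of $a_\ell$ and $b_\ell$. The core's outside parents are always $Z$ and all the markers. The ancestors of the nodes in $O$ do not depend on $R$ either. So all the $G_R$ have the same ancestral sets.

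Let $A$ be ancestral, and put $U=\{\ell:B_\ell\subseteq A\}$. If $A$ misses $S$, it misses $O$, and its induced subgraph does not depend on $R$. If $S\subseteq A$, there are five kinds of district.

1. The district of $o$. Its clique consists of $S$, $Z$, the marker of $o$, and all blocks in $A$.
2. The other full nodes. Each has a clique consisting of $S$, $Z$ and its marker. This family of cliques does not depend on $R$.
3. The districts of the $b_\ell$ and $g_\ell$. For an $x$-literal, the clique consists of $S_\ell$ and the marker of $b_\ell$, together with $\{g_\ell,h_\ell,s\}$ if $\ell\in U$. For a $y$-literal in $U$, it is $\{g_\ell,h_\ell,s\}$.
4. The districts of the nodes in $O$, and of $w$ when it is not full. If $Y\in A$, there is one, with clique $\{X,Y,Z,o,w\}$ in Version A and $\{Y,o,w\}$ in Version B. If $Y\notin A$, the only such clique that depends on $R$ is $\{o,w\}$, which lies in clique 1.
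5. The districts formed by network nodes and the $a_\ell$ with $\ell\in R$.

Only the fifth kind needs further examination. Without the $a_\ell$, these districts do not depend on $R$, and their cliques lie within $\{s,Z\}$ and the blocks. One of these cliques contains both $s$ and $Z$ exactly when $\Gamma(U)$ holds.

The only spouse of $a_\ell$ is $e_\ell$, so including $a_\ell$ merges no network districts. It adds $\{a_\ell,o_\ell,Z\}$ to one clique, or forms that clique alone. Any resulting adjacency that does not involve $s$ is already in clique 1. The clique contains $s$ exactly when $\ell\in U$ and $\Phi(U)$ holds. In that case, $s$ is already adjacent to $a_\ell$ and $o_\ell$ through a clique of kind 3.

So only the adjacency of $s$ and $Z$ could depend on $R$. It is present exactly when

$$\Gamma(U)\quad\text{or}\quad\big(\Phi(U)\text{ and }U\cap R\ne\emptyset\big).$$

Because $R$ is a cover, this is equivalent to "$\Gamma(U)$ or $\Phi(U)$". Apply (F3). □

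The list of cliques gives the following facts about $G$. Here $A$ is ancestral and contains all source nodes.

- **(K1)** If $S\subseteq A$, then $s$ and $Z$ are adjacent in $K_G(A)$ exactly when $\Gamma(U)$ or $\Phi(U)$ holds. Any core node adjacent to $s$ lies in some $S_\ell$ with $\ell\in U$.
- **(K2)** If $A$ misses $S$, then $s$ and $Z$ are adjacent exactly when $\Gamma(U)$ holds, and the markers are isolated.
- **(K3)** In $K_G(V)$, the markers are pairwise nonadjacent, and each is adjacent to exactly one of $s$ and $Z$. No node of $O$ is adjacent to $s$ or to a marker.

**Proof of Lemma 7.** By (F1), $K_H(V)=K_G(V)$, so each $Q(v)$ is complete in $K_G(V)$. We use the following observation twice.

(∗) *Let $A'$ be ancestral in $G$, and let $i,j\in A'$ be nonadjacent in $K_G(A')$. Then every collider path between $i$ and $j$ in $H$ has an inner node outside $A'$.*

Otherwise, the path would be open given $A'\setminus\{i,j\}$, contradicting $H\sim G$. Note also that both endpoints of a collider path lie in the clique of the district of any inner node.

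*Step 1: Each marker occupies a core node.* Let $m$ be a marker, and let $t\in\{s,Z\}$ be its neighbor in $K_G(V)$. Some collider path joins $m$ and $t$ in $H$. Apply (∗) and (K2) with $A'=V\setminus(S\cup O)$. The path has an inner node $v_m\in S\cup O$. This node is adjacent to $m$ in $K_G(V)$, so $v_m\in S$ by (K3), and $m\in Q(v_m)$.

By hypothesis, there is also $v_Y\in S$ with $Y\in Q(v_Y)$. By (K3), the $5n+2$ nodes $v_m$ and $v_Y$ are distinct, and none of them belongs to

$$J=\{v\in S: s,Z\in Q(v)\}.$$

Since $|S|=6n+2$, we have $|J|\le n$. So $R=\{\ell:S_\ell\cap J\ne\emptyset\}$ has at most $n$ elements. By Lemma 5, it remains to show that $R$ is a cover.

*Step 2: Admissible sets give ancestral sets of $H$.* Let $U$ be admissible, and obtain $A$ from $V$ by removing the blocks $B_\ell$ with $\ell\notin U$. This set is ancestral in $G$. Let $m_o$ be the marker of $o$, and put $C=A\setminus\{s,m_o\}$. By (F1), $s\perp m_o\mid C$.

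Take any $v\notin A$, say $v\in B_\ell$. In $K_G(A\cup B_\ell)$, both $g_\ell$ and $h_\ell$ are adjacent to $s$ and to $m_o$. At least one of them differs from $v$, so Lemma 1 gives $s\not\perp m_o\mid C\cup\{v\}$. Both relations also hold in $H$, and (F2) gives $v\notin An_H(A)$. Thus $A$ is ancestral in $H$, and $K_H(A)=K_G(A)$.

*Step 3: $R$ meets $U$.* By (K1), $s$ and $Z$ are adjacent in this augmented graph. So $H$ has a collider path between them within $A$. Since $\Gamma(U)$ fails, we can apply (∗) and (K2) with $A'=A\setminus(S\cup O)$. The path has an inner node $v\in S\cup O$.

The subpath from $s$ to $v$ is a collider path, so $v$ is adjacent to $s$ in $K_G(A)$. By (K3) and (K1), $v\in S_\ell$ for some $\ell\in U$. Moreover, $s,Z\in Q(v)$, so $v\in J$ and $\ell\in R\cap U$. □

**Proof of Theorem 2.** Each problem asks whether, for every DMG $H$ on $V$, either $H$ has a property checkable in polynomial time, or there exists a triple on which the d-separations of $H$ and $G$ differ. So each is in $\Pi_2^p$. For hardness, we show that each answer is yes exactly when $\forall x\,\exists y\,\psi$ is true.

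**(i) and (iii).** Use Version A with $W=\emptyset$, and query the edge $w\to Y$. If both $w\to Y$ and $X\to Y$ are deleted from $G$, then $Z$ and $Y$ are nonadjacent and have no parents. So deleting $w\to Y$ makes $Z$ valid.

Suppose the formula is false. Lemmas 5 and 6 give $G_R\sim G$ with $|R|=n$. This graph lacks $w\to Y$, and $Z$ is valid in it for the same reason.

Suppose the formula is true, and let $H\sim G$. Since $w$ and $Y$ are adjacent in $K_H(V)$, they lie in the clique of some district $\Delta$ of $H$. The neighbors of $Y$ in $K_H(V)$ are $X,Z,o,w$. By Lemmas 5 and 7, $\Delta$ misses $S$, so $\Delta\subseteq\{X,Y,Z\}$. Hence $w$ is a parent of $X$, $Y$ or $Z$.

It is not a parent of $X$, because $w\perp X\mid\{Z,o\}$. It is not a parent of $Z$, by (F2), because $m_o\perp Z\mid\emptyset$ and $m_o\not\perp Z\mid\{w\}$. So $H$ contains $w\to Y$.

Furthermore, $w\not\perp X\mid\{Z,o,Y\}$, so (F2) gives $Y\notin An_H(\{Z,w\})$. Since $Z\not\perp w\mid\emptyset$, some walk without colliders joins $Z$ to $w$ in $H$. Its nodes are ancestors of $Z$ or $w$, so it avoids $Y$. Appending $w\to Y$ shows that $Z$ is invalid in $H$.

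**(ii).** Use Version B, with treatment $o$ and $W=\{w\}$. If the formula is false, the class contains a graph $G_R$ with $|R|=n$. In it, the path $Z\to o\to w\leftrightarrow Y$ is open given $w$ and does not use $o\to Y$. So $Z$ is not confirmed.

Suppose the formula is true, and let $H\sim G$. The only neighbors of $Y$ in $K_H(V)$ are $o$ and $w$. For either of them, an edge $Y\to v$ or $Y\leftrightarrow v$ would put $Y$ in $Q(v)$, contrary to Lemmas 5 and 7. So the only possible edges at $Y$ are $o\to Y$ and $w\to Y$, which gives conditions (2) and (3) of Definition 1. Condition (1) holds because $Z$ and $o$ are adjacent in $G$. Thus $Z$ is valid given $\{w\}$ in every $H\in[G]$. □
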